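# Simple Incremental Volume Estimation for One-Class Support Vector Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no outliers are available, one-class classifiers are compared by the volume of the region that they accept. Labusch, Timm, and Martinetz asked for a method that measures this volume in high dimensions. We give such a method for the Gaussian kernel. The OneClassVolume algorithm is an unbiased estimator of a few lines. For every fixed margin it attains relative error $\varepsilon$ in polynomial time, although the region need not be convex or connected. In high dimensions, a refinement handles every margin in time $N^{O(\ln\ln N)}$, where $N$ collects the size and accuracy parameters. Both algorithms also sample almost uniformly from the region. The exponent is optimal: under the randomised exponential time hypothesis, time $N^{o(\ln\ln N)}$ does not suffice to approximate the volume of a hard-margin solution in dimension $d$, even within a factor $\exp(d^{0.99})$.

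## 1 Introduction

A one-class classifier should accept most objects of the target class and as little else as possible. The first requirement can be checked on held-out data. The second cannot, because examples of the other class are missing. The usual substitute is the volume of the accepted region: among classifiers with the same target error, the smallest is preferred.

Labusch, Timm, and Martinetz [1] showed that a one-class support vector classifier can be trained by a very short incremental procedure, OneClassMaxMinOver (OMMO). They left open how to validate its hyperparameters from target objects alone, and pointed to the measurement of volume in high dimensions as an obstacle.

In this paper we determine the complexity of this measurement for the Gaussian kernel. We first describe an incremental estimator that is about as short as OMMO. Its cost, like that of OMMO, is governed by the margin. We then reduce the worst-case cost to slightly more than polynomial and show that this is optimal under a standard complexity assumption.

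## 2 Previous Work

With a Gaussian kernel, the classifiers of Schölkopf et al. [2] and of [1] accept a region

$$A=\{x\in\mathbb R^d: f(x)\ge\tau\},\qquad f(x)=\sum_{i=1}^n\alpha_i e^{-\|x-x_i\|^2/2}, \tag{1}$$

where $\alpha_i>0$ and $\sum_i\alpha_i=1$. We have scaled the kernel width to one, which changes volumes by a known factor. The hard-margin solution minimises $\alpha^TK\alpha$ over probability vectors, where $K$ is the kernel matrix. Its threshold is the squared margin, $\tau=\rho_*^2=\alpha^TK\alpha\ge1/n$. Our algorithms apply to arbitrary weights and thresholds, and hence to soft margins as well.

Tax and Duin [3] estimate the volume of $A$ from uniform points in an enclosing body. The fraction of hits can be exponentially small in $d$. Thomas et al. [4] select the kernel width in this way and stop at $d=8$ for this reason. Meeds [5] reports experiments with a randomised estimator that makes polynomially many calls to the classifier. Proven volume algorithms exist for convex bodies [6], star-shaped bodies with a large kernel [7], and explicit unions of simple bodies [8]. Sampling is also possible under isoperimetry and volume growth assumptions [9]. The region (1) need not belong to any of these classes, and we know of no earlier subexponential algorithm with a relative error guarantee for it.

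The closest results on the function $f$ concern its maximum. Lee et al. [10] and Luo et al. [11] approximate it within $1-\varepsilon$ in time exponential in a polynomial of $\ln n$ and $1/\varepsilon$. Luo et al. ask for a lower bound for the Gaussian kernel. Volumes are sensitive to relative errors of order $1/d$ in $f$, and at this accuracy those bounds are exponential.

Several of our tools are borrowed. Expanding a product of mixtures over component labels is standard [12], as is sequential importance sampling [13]. Proposition 3 uses Maurey's sampling argument. Treating a few unstable directions separately is related to the approach of Koehler et al. to Ising models [14]. Proposition 5 is an elementary form of Griffiths–Dwork reduction; see [15] for such methods in volume computation. Packing logarithmically many Boolean variables into one coordinate follows the pattern of [16].

## 3 OneClassVolume

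Let $V=\operatorname{vol}A$ and $F=\ln f$. Let $x_*$ maximise $f$, with values $f_*$ and $F_*$. We write

$$\Delta=\ln(f_*/\tau),\qquad \lambda=\ln(1/\tau),\qquad \ell=1+\lambda .$$

The volume is positive exactly when $\Delta>0$, and $\Delta\le\lambda$ always holds. We assume that a lower bound $\theta\in(0,1]$ on $\Delta$ is given. Any point with $f(x)>\tau$ supplies one.

For $0<\varepsilon<1$, an *$\varepsilon$-estimate* is a random number $\hat V$ with $\mathbb E|\hat V-V|\le\varepsilon V$. Markov's inequality and medians turn this into the usual high-probability guarantee. We count operations on real numbers: arithmetic, comparisons, $\exp$, $\ln$, and drawing uniform or normal variables. Throughout, $g$ is a standard normal vector and $\omega_j$ is the volume of the unit ball in $\mathbb R^j$.

Each point $a$ defines a distribution on the samples,

$$p_i(a)=\alpha_ie^{-\|a-x_i\|^2/2}/f(a).$$

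If $m(a)$ and $\Sigma(a)$ are the mean and covariance of $x_i$ under this distribution, then

$$\nabla F(a)=m(a)-a,\qquad \nabla^2F(a)=\Sigma(a)-\mathrm{Id}. \tag{2}$$

For a *word* $I=(i_1,\dots,i_k)$ of sample indices put

$$b_I=\frac1k\sum_j x_{i_j},\qquad W_I=\prod_j\alpha_{i_j}e^{-\|x_{i_j}-b_I\|^2/2},\qquad p_I(a)=\prod_jp_{i_j}(a).$$

We call $W_I$ the weight of the word. Completing the square gives

$$p_I(a)\,f(a)^k=W_I\,e^{-k\|a-b_I\|^2/2}. \tag{3}$$

Integrating the identity $\sum_Ip_I(x)=1$ over $A$, we obtain

$$V=\Gamma_k\sum_IW_I\;\mathbb E\,\chi\big(b_I+g/\sqrt k\big), \tag{4}$$

where $\Gamma_k=(2\pi/k)^{d/2}\tau^{-k}$ and $\chi(x)=\mathbf 1_A(x)\,(\tau/f(x))^k\in[0,1]$.

The algorithm estimates this sum by growing a word one letter at a time. It prefers samples close to the mean of those already chosen.

> **Algorithm 1: OneClassVolume($k$)**
>
> $b\leftarrow0,\quad w\leftarrow1$
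> **for** $t=1$ to $k$ **do**
> $\qquad s_i\leftarrow\alpha_i\exp\big(-\frac{t-1}{2t}\|x_i-b\|^2\big)$ for $i=1,\dots,n$
> $\qquad w\leftarrow w\sum_is_i$
> $\qquad$ draw $i$ with probability proportional to $s_i$
> $\qquad b\leftarrow b+(x_i-b)/t$
> **end**
> $x\leftarrow b+g/\sqrt k$
> **return** $Y=\Gamma_k\,w\,\chi(x)$

We will prove the following:

- Averages of $Y$ give an $\varepsilon$-estimate in polynomial time for every fixed $\tau$ (Theorem 1).
- In high dimensions the cost can be reduced to $\ell^{O(\ell)}$ times a polynomial of fixed degree (Theorem 2).
- Under the randomised exponential time hypothesis, this factor cannot be replaced by $\ell^{o(\ell)}$ (Theorem 3).

### 3.1 Proof of Accuracy

Let $\psi(s)=s-1-\ln s$. We have $\psi(s)\le s-1$ for $s\ge1$, and $\psi(s)\le(s-1)^2$ for $s\ge1/2$.

**Proposition 1.** *For all $a,u\in\mathbb R^d$, integers $j,k\ge1$, and $h>0$,*

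$$F(a+u)\ge F(a)+u^T\nabla F(a)-\|u\|^2/2, \tag{5}$$

$$\|\nabla F(a)\|^2\le2\,(F_*-F(a)), \tag{6}$$

$$\sum_ip_i(a)e^{\|x_i-a\|^2/2}=\frac1{f(a)},\qquad \operatorname{tr}\Sigma(a)\le2\ln\frac1{f(a)}, \tag{7}$$

$$(2\pi/k)^{j/2}e^{kh}\le3\sqrt j\;\omega_j(2h)^{j/2}\exp\Big(\frac j2\,\psi\Big(\frac{2kh}j\Big)\Big). \tag{8}$$

*Proof.* By (2), $\nabla^2F\succeq-\mathrm{Id}$, which gives (5). Taking $u=\nabla F(a)$ gives (6). The identity in (7) follows from the definition of $p_i$. The trace bound follows from Jensen's inequality and $\operatorname{tr}\Sigma(a)\le\sum_ip_i(a)\|x_i-a\|^2$.

The left side of (8) equals $(4\pi eh/j)^{j/2}\exp(\frac j2\psi(2kh/j))$, and Stirling's formula gives $\omega_j\ge(2\pi e/j)^{j/2}/(3\sqrt j)$. □

**Proposition 2.** *Let $S_k=\sum_IW_I$. Algorithm 1 produces the word $I$ with probability $W_I/w$, where $w$ is the final value belonging to that word. Moreover,*

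$$\mathbb EY=V,\qquad \mathbb Ew=S_k\ge f_*^k,\qquad w\le f_*^k\,(ek)^{\lambda}. \tag{9}$$

*Proof.* Appending $x_i$ to $t-1$ points with mean $b$ increases their sum of squared deviations by $\frac{t-1}t\|x_i-b\|^2$. Hence the product of the chosen scores $s_i$ is $W_I$, and the word has probability $W_I/w$. This gives $\mathbb Ew=S_k$ and, by (4), $\mathbb EY=V$.

By concavity of $s\mapsto s^{1-1/t}$, the scores in step $t$ satisfy

$$\sum_is_i\le f(b)^{1-1/t}\le f_*^{1-1/t}\le f_*\,e^{\lambda/t}.$$

Multiplying over $t$ and using $\sum_{t\le k}1/t\le1+\ln k$ bounds $w$.

Finally, (3) gives $S_k=(k/2\pi)^{d/2}\int f^k$, and (5) gives $f(x)\ge f_*e^{-\|x-x_*\|^2/2}$. Thus $S_k\ge f_*^k$. □

The ratio between the largest value of $w$ and its mean is therefore bounded independently of $d$, of $n$, and of the positions of the samples.

**Theorem 1.** *Let $v=\omega_d(2\Delta)^{d/2}$ and $k_*=\lceil d/(2\Delta)\rceil$. Then*

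$$v\le V\le3\sqrt d\,(8k_*)^\lambda\,v, \tag{10}$$

*and for $k=k_*$ the right side also bounds $Y$. Given only $\theta$ in place of $\Delta$, an $\varepsilon$-estimate can be computed with $n\,\varepsilon^{-2}(2d/\theta)^{O(\ell)}$ operations.*

*Proof.* By (5), $A$ contains the ball of radius $\sqrt{2\Delta}$ around $x_*$, so $V\ge v$. Since $1\le2k_*\Delta/d\le1+2\Delta/d$, inequality (8) gives

$$\Gamma_{k_*}f_*^{k_*}\le3\sqrt d\,e^{\Delta}v\le3\sqrt d\,e^\lambda v.$$

By (9), the right side of (10) therefore bounds $\Gamma_{k_*}w$. Hence it bounds $Y$, $V$, and $\Gamma_{k_*}S_{k_*}$.

Let $\bar k=\lceil d/(2\theta)\rceil\ge k_*$. For $k\le\bar k$, the relative variance of $w$ is at most $(e\bar k)^\lambda$ by (9). By Chebyshev's inequality, $O(\bar k(e\bar k)^\lambda/\varepsilon)$ runs for each $k$ determine all these $S_k$ within a factor 2, except with probability $\varepsilon/4$. Choose the $k$ with the smallest estimate of $\Gamma_kS_k$. If all estimates are accurate, then

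$$Y\le(e\bar k)^\lambda\Gamma_kS_k\le4(e\bar k)^\lambda\Gamma_{k_*}S_{k_*}\le12\sqrt d\,(8\bar k)^{2\lambda}V.$$

The mean of $O(\sqrt d\,(8\bar k)^{2\lambda}/\varepsilon^2)$ fresh runs then has standard deviation at most $\varepsilon V/2$. For any other choice of $k$ it is still nonnegative and unbiased, so its expected error is at most $2V$. Each run costs $O(ndk)$ operations. □

### 3.2 Fast-OneClassVolume

For small margins the factor $k^\lambda$ is expensive. We avoid it by using Algorithm 1 only for short words, in order to locate the near-maxima of $f$. Around each of them, $F$ is concave in all but $O(\ell)$ directions. We integrate over the exceptional directions by a recursion and sample the others.

Put

$$N=\max\Big\{N_0,\Big\lceil\frac{3nd}{\varepsilon\theta\tau}\Big\rceil\Big\},\qquad \Lambda=\ln N,\qquad r=\Lambda^{-3},\qquad t=\lceil8\ell/r^2\rceil,$$

where $N_0$ is a sufficiently large absolute constant. Then $\ell\le\Lambda$ and $t=O(\Lambda^7)$. All implied constants are absolute. Until Theorem 2 we assume $d\ge\Lambda^3$.

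Run Algorithm 1 with length $t$ independently $M=\lceil6(et)^\lambda\Lambda^3\rceil=\Lambda^{O(\ell)}$ times. Keep those final means $c$ that satisfy

$$f(c)\ge e^{-\ell},\qquad\|\nabla F(c)\|\le2r, \tag{11}$$

and call them *centres*. A word $I$ is *covered* if some centre lies within distance $2r$ of $b_I$. It is then assigned to the first such centre. Let $\mathcal M=\{a:F(a)\ge F_*-1/t\}$.

**Proposition 3.** *For each fixed $a\in\mathcal M$, some centre lies within distance $r$ of $a$ with probability at least $1-e^{-\Lambda^3}$. For each fixed $k\ge\Lambda^{17}$, the expected total weight of the uncovered words of length $k$ is at most $2(ek)^\lambda e^{-\Lambda^3}f_*^k$.*

*Proof.* Draw a word of length $t$ with probabilities $p_I(a)$. By (2), (6), and (7),

$$\mathbb E\|b_I-a\|^2=\|\nabla F(a)\|^2+\operatorname{tr}\Sigma(a)/t\le4\ell/t\le r^2/2 .$$

So $\|b_I-a\|\le r$ with probability at least $1/2$. By (3) and Proposition 2, Algorithm 1 produces each word with probability at least

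$$p_I(a)\,(f(a)/f_*)^t(et)^{-\lambda}\ge p_I(a)\,e^{-1}(et)^{-\lambda}.$$

Hence all $M$ runs miss the ball of radius $r$ around $a$ with probability at most $e^{-\Lambda^3}$. By (5) and (6), any $c$ in this ball has

$$F(c)\ge F_*-1/t-r\sqrt{2/t}-r^2/2\ge F_*-2r^2 .$$

By (6) it satisfies (11). This proves the first claim.

Now consider words of length $k$. Those with $\frac1k\sum_j\|x_{i_j}-b_I\|^2>2\ell$ have total weight at most $e^{-k\ell}\le f_*^ke^{-k}$.

Let $I$ be any other word with $\operatorname{dist}(b_I,\mathcal M)>r$, and put $s=\lceil2\ell t\rceil$. Drawing $s$ letters of $I$ with replacement shows that some mean $b'$ of $s$ samples satisfies $\|b'-b_I\|^2\le2\ell/s\le1/t$. Then $b'\notin\mathcal M$, and (3) gives

$$W_I\le p_I(b')\,f_*^k\,e^{-k/(2t)}.$$

There are at most $n^s$ possible points $b'$, so these words have total weight at most $n^se^{-k/(2t)}f_*^k$. Since $s\ln n=O(\Lambda^9)$ and $k/t=\Omega(\Lambda^{10})$, the two groups together weigh at most $e^{-\Lambda^3}f_*^k$.

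By the first claim, each remaining word is uncovered with probability at most $e^{-\Lambda^3}$. Their total weight is at most $S_k\le(ek)^\lambda f_*^k$. □

The next step eliminates the concave directions by a mean-shift iteration.

**Proposition 4.** *Let $c$ satisfy (11). There is a subspace $U$ of dimension $1\le D=O(\ell)$, identified with $\mathbb R^D$ by an orthonormal basis, and a 1-Lipschitz map $z$ from $\mathcal B=[-3r,3r]^D$ to $U^\perp$ with the following properties. Write $P$ and $Q$ for the projections onto $U$ and $U^\perp$, and $a(y)=c+y+z(y)$.*

*(a) For $y\in\mathcal B$,*

$$\|z(y)\|=O(\Lambda^{-5/2}),\qquad |F(a(y))-F(c)|\le1,$$

$$\|Q\Sigma(a(y))\|\le1/30,\qquad\|Q\nabla F(a(y))\|\le N^{-3}.$$

*(b) If $\|x_*-c\|\le r$, then $\|a(y_*)-x_*\|\le N^{-3}$ for $y_*=P(x_*-c)$.*

*(c) On $\mathcal B$, the function $f(a(y))/f(c)$ is within $N^{-3}$ of a polynomial of degree less than $q=\lceil8\Lambda\rceil$.*

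*Computing $U$ or a value of $z$ takes $N^{O(1)}$ operations. Computing the polynomial takes $N^{O(1)}\Lambda^{O(\ell)}$.*

*Proof.* Let $\xi=x_i-c$ with $i$ drawn from $p(c)$. Then

$$H(u):=F(c+u)-F(c)=-u^Tu/2+\ln\mathbb E\,e^{u^T\xi}.$$

By (7), (11), and Jensen's inequality, $\mathbb Ee^{\|\xi\|^2/(2\ell)}\le e$. Hence $\mathbb Ee^{\|\xi\|/\sqrt\ell}\le e^{3/2}<5$. For complex $u$ with $\|u\|\le1/(8\sqrt\ell)$, convexity gives

$$|\mathbb Ee^{u^T\xi}-1|\le\tfrac18\,\mathbb E\big(e^{\|\xi\|/\sqrt\ell}-1\big)\le\tfrac12 .$$

So $H$ is holomorphic on this ball, and $|H|\le1$ there. On the ball of half the radius, Cauchy's estimate bounds its third derivative, as a trilinear form, by $O(\ell^{3/2})$. Therefore

$$\|\nabla^2H(u)-\nabla^2H(0)\|\le1/60\qquad\text{for }\|u\|\le2\Lambda^{-2}.$$

Find an orthonormal basis in which the off-diagonal part of $\Sigma(c)$ has norm at most $1/120$, for example by Jacobi's method. Let $U$ be spanned by the first basis vector and all those whose diagonal entry exceeds $1/120$. By (7), $D=O(\ell)$. Also $\|Q\Sigma(c)\|\le1/60$.

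Consider $T(u)=Q(u+\nabla H(u))$. By (2) and (11), we have $\|T(0)\|\le2r$ and $\|T'(u)\|\le1/30$ for $\|u\|\le2\Lambda^{-2}$. For real $u$, $T'(u)=Q\Sigma(c+u)$. For $y\in\mathbb C^D$ with $\|y\|\le\Lambda^{-2}$, define

$$z_0(y)=0,\qquad z_{j+1}(y)=T(y+z_j(y)),\qquad z=z_q .$$

By induction, each $z_j$ is holomorphic and 1-Lipschitz, with $\|z_j(y)\|\le3r+\|y\|/2$. In particular, all arguments of $T$ stay in the stated ball.

On $\mathcal B$ we have $\|y\|=O(\Lambda^{-5/2})$. Moreover, $Q\nabla F(a(y))=z_{q+1}(y)-z_q(y)$ has norm at most $30^{-q}$. This proves (a). For $y=y_*$, the vector $Q(x_*-c)$ is a fixed point of the iteration, so contraction gives (b).

The function $e^{H(y+z(y))}$ is holomorphic and bounded by $e$ for $\|y\|\le\Lambda^{-2}$. The cube $\mathcal B$ lies within half this radius. By Cauchy's estimate, its Taylor polynomial of degree $q-1$ has error at most $2e\,2^{-q}\le N^{-3}$ on $\mathcal B$. This polynomial has at most $q^D=\Lambda^{O(\ell)}$ coefficients. They are obtained by carrying out the iteration and the evaluation of $f$ on truncated power series. □

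We need to integrate a high power of this polynomial. Expanding the power would cost about $k^D$ operations. The following recursion is linear in $k$.

**Proposition 5.** *Let $G=\gamma\sum_{i=1}^Dy_i^q+G_1$, where $\gamma\ne0$, $q\ge2$, and $\deg G_1<q$. The integral of $G^k$ over an axis-parallel box can be computed exactly with $k\,(qD)^{O(D)}$ operations.*

*Proof.* On each face of the box, $G$ has the same form in the free coordinates. For a face of dimension $D'$ we tabulate the integrals of $y^\beta G^j$, where $y^\beta$ is a monomial in the free coordinates. Call $|\beta|+qj$ the *order* of an entry. The table contains all entries with $|\beta|\le q(D+1)$ and order at most $qk+D-D'$.

We proceed by increasing $D'$, then by increasing order, and then by increasing $|\beta|$. Vertices only require evaluations.

Suppose first that $\beta_i\ge q-1$ for some $i$. Write $y^\beta=y^{\beta'}y_i^{q-1}$ and integrate

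$$\partial_i\big(y^{\beta'}G^{j+1}\big)=(j+1)\gamma q\,y^\beta G^j+(\partial_iy^{\beta'})\,G^{j+1}+(j+1)\,y^{\beta'}(\partial_iG_1)\,G^j$$

over the face. The left side gives entries on its facets, of order at most one higher. On the right, the second term has the same order as $y^\beta G^j$ and smaller monomial degree. The third has smaller order and smaller monomial degree. So we can solve for the required integral.

Otherwise $|\beta|\le qD$, and we integrate

$$\sum_i\partial_i\big(y_i\,y^\beta G^j\big)=(D'+|\beta|+qj)\,y^\beta G^j+j\,y^\beta\,(y^T\nabla G-qG)\,G^{j-1}.$$

The left side again gives entries on facets. Since $\deg(y^T\nabla G-qG)<q$, the last term involves only table entries of smaller order.

There are $3^D$ faces and $k(qD)^{O(D)}$ entries. Each recursion step has $O(q^D+D)$ terms. □

For a centre $c$, let

$$J_k=\int_{\mathcal B}f(a(y))^k\,dy .$$

Obtain $G$ by adding $N^{-3}\sum_iy_i^q$ to the polynomial of Proposition 4. For $k\le N^2$, the functions $f(c)^kG(y)^k$ and $f(a(y))^k$ agree within a factor 2 on $\mathcal B$. Proposition 5 thus determines $J_k$ within a factor 2.

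We can also sample $y$. Starting from $\mathcal B$, halve the current box along a longest side, and choose a half with probability proportional to its integral of $G^k$. Once all sides are at most $N^{-3}$, draw $y$ uniformly from the box. By (6) and Proposition 4, $F(a(y))$ is $O(\sqrt\ell)$-Lipschitz, so $kF(a(y))$ varies by at most 1 on that box. The resulting density $p^c(y)$ is known exactly, and

$$f(a(y))^k/p^c(y)=O(J_k). \tag{12}$$

Both procedures take $N^{O(1)}\Lambda^{O(\ell)}$ operations.

For $\Lambda^{17}\le k\le N$ we now define the estimator belonging to $c$. Draw $y$ from $p^c$ and put $a=a(y)$. Draw a word $I$ of length $k$ with probabilities $p_I(a)$, and put $x=b_I+g/\sqrt k$. If $I$ is assigned to $c$ and $\|P(b_I-a)\|_\infty\le1/(2\sqrt k)$, return

$$Y_c=\Gamma_k\,\chi(x)\,\frac{f(a)^k}{p^c(y)}\,k^{D/2}\,e^{k\|b_I-a\|^2/2}. \tag{13}$$

Otherwise return $Y_c=0$.

To bound its variance we use Adamczak's inequality [17, Theorem 4], combined with the standard bound on the Orlicz norm of a maximum. Let $\zeta_1,\dots,\zeta_k$ be independent, identically distributed, centred vectors. Suppose that their covariance has norm at most $\varsigma^2$ and that $\mathbb Ee^{\|\zeta_1\|/B}\le2$. Then, with an absolute constant $C_0$ and for all $u\ge0$,

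$$\Pr\Big(\big\|\textstyle\sum_j\zeta_j\big\|\ge\frac32\,\mathbb E\big\|\sum_j\zeta_j\big\|+u\Big)\le e^{-u^2/(3k\varsigma^2)}+3e^{-u/(C_0B\ln(k+1))}. \tag{14}$$

Call $k$ *matched* if $|2k\Delta-d|\le3\ell$. For matched $k$, inequality (8) and $v\le V$ give

$$\Gamma_kf_*^k\le4\sqrt d\,V. \tag{15}$$

**Proposition 6.** *The mean of $Y_c$ is the contribution to (4) of the words assigned to $c$. If $k$ is matched, then $\mathbb EY_c^2\le d\,e^{O(\ell)}V^2$.*

*Proof.* Fix a word assigned to $c$. Since $P(b_I-a)=P(b_I-c)-y$, the admissible $y$ form a cube of volume $k^{-D/2}$, and this cube lies in $\mathcal B$. The first claim follows from (3) and (13).

For the second claim, first fix $y$. Put $\zeta_j=Q(x_{i_j}-m(a))$ and $Z=\|\sum_j\zeta_j\|/\sqrt k$. If $Y_c\ne0$, then Proposition 4(a) gives

$$k\|b_I-a\|^2\le D/4+2Z^2+1,\qquad Z\le\sqrt k\,\Lambda^{-2}.$$

Since $f(a)\ge e^{-2\ell}$, equation (7) gives $\mathbb EZ\le2\sqrt\ell$ and allows $B=O(\sqrt\ell)$. We may take $\varsigma^2=1/30$. For $0\le s\le\sqrt k\,\Lambda^{-2}$, inequality (14) yields

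$$\Pr(Z\ge3\sqrt\ell+s)\le e^{-10s^2}+3e^{-\Omega(s\sqrt k/\Lambda^{3/2})}\le4e^{-10s^2}.$$

Because $2Z^2\le36\ell+4(Z-3\sqrt\ell)_+^2$, integrating this tail shows that

$$\mathbb E\big[e^{2Z^2}\mathbf 1\{Z\le\sqrt k\,\Lambda^{-2}\}\big]\le e^{O(\ell)}.$$

Together with (12), this gives

$$\mathbb EY_c^2\le e^{O(\ell)}\big(\Gamma_k\,k^{D/2}J_k\big)^2. \tag{16}$$

It remains to compare the last factor with $V$. With $j=d-D$ and $h(y)=\ln(f(a(y))/\tau)\le\Delta$,

$$\Gamma_kk^{D/2}J_k=(2\pi)^{D/2}\int_{\mathcal B}(2\pi/k)^{j/2}e^{kh(y)}\,dy .$$

The points with $k(\Delta-h(y))>D\ln k$ contribute at most $\Gamma_kf_*^k$, which is bounded by (15).

At the other points, $|2kh(y)-j|=O(\ell\Lambda)$, while $j\ge\Lambda^3/2$. Thus $h(y)>0$, and the exponent in (8) is $O(\ell^2\Lambda^2/\Lambda^3)=O(\ell)$. The integrand is therefore at most $\sqrt d\,e^{O(\ell)}\,\omega_j(2h(y))^{j/2}$.

By (5), the slice $A\cap(c+y+U^\perp)$ contains the $j$-dimensional ball of radius $\sqrt{2h(y)}$ around $a(y)+Q\nabla F(a(y))$. Fubini's theorem now gives $\Gamma_kk^{D/2}J_k\le\sqrt d\,e^{O(\ell)}V$. Inserting this in (16) completes the proof. □

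**Theorem 2.** *Suppose that $d\ge\ln^3N$ or $\theta\ge1/\ln N$. Then an $\varepsilon$-estimate of $V$ can be computed with*

$$N^{O(1)}\,\ell^{O(\ell)}\le N^{O(\ln\ln N)}$$

*operations.*

*Proof.* Since $(\Lambda/\ell)^\ell\le e^\Lambda=N$, it suffices to achieve $N^{O(1)}\Lambda^{O(\ell)}$. If $d<\Lambda^3$ and $\theta\ge1/\Lambda$, Theorem 1 does so. Assume $d\ge\Lambda^3$.

First, we find a matched $k$. Generate a list of centres and compute $J_{N^2}$ for each of them within a factor 2. We always have $J_{N^2}\le f_*^{N^2}$. Except with probability $e^{-\Lambda^3}$, some centre lies within $r$ of $x_*$. For that centre, Proposition 4(b) and (5) give $f(a(y))^{N^2}\ge f_*^{N^2}/e$ on the cube of side $N^{-3}$ around $y_*$. Hence $J_{N^2}\ge N^{-3D}f_*^{N^2}/e$.

The largest computed integral therefore yields an estimate $\hat\Delta$ of $\Delta$ with error $O(\Lambda^2/N^2)$. Replace it by $\theta$ if it is smaller than $\theta$ or if the list is empty. Then $k=\lceil d/(2\hat\Delta)\rceil$ is always at most $N$, and it is matched except with probability $e^{-\Lambda^3}$.

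If $k<\Lambda^{17}$, use Algorithm 1. For matched $k$, (9) and (15) give $Y\le\sqrt d\,\Lambda^{O(\ell)}V$. Averaging $\sqrt d\,\Lambda^{O(\ell)}/\varepsilon^2$ runs makes the standard deviation at most $\varepsilon V/2$.

If $k\ge\Lambda^{17}$, generate a fresh list of centres. For each centre, average $Md\,e^{O(\ell)}/\varepsilon^2$ independent copies of $Y_c$, and add these averages. For matched $k$ and any list, Proposition 6 makes the standard deviation at most $\varepsilon V/2$. The bias is at most $\Gamma_k$ times the uncovered weight. By Proposition 3 and (15), its expectation is at most

$$8\sqrt d\,(eN)^\lambda e^{-\Lambda^3}V\le\varepsilon V/4 .$$

If $k$ is not matched, either estimator is still nonnegative with mean at most $V$. This event adds at most $2e^{-\Lambda^3}V\le\varepsilon V/4$ to the expected error. □

**Corollary 1.** *At the cost stated in Theorem 1 or Theorem 2, one can generate a point whose law is within total variation distance $2\varepsilon$ of the uniform distribution on $A$.*

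*Proof.* Return one of the generated points $x$, with probability proportional to its contribution to $\hat V$. If $\hat V=0$, return any point. For measurable $E\subseteq A$, let $\hat V_E$ be the contribution of the points in $E$.

Replacing $\chi$ by $\chi\mathbf 1_E$ in the computation of the means shows that $\mathbb E\hat V_E\le\operatorname{vol}E$. Applied to $A\setminus E$, this gives $\mathbb E\hat V_E\ge\operatorname{vol}E-\varepsilon V$. Also $|\hat V_E/\hat V-\hat V_E/V|\le|\hat V-V|/V$, where $0/0$ is read as $0$. So the output lies in $E$ with probability at least $\operatorname{vol}E/V-2\varepsilon$. □

## 4 A Matching Lower Bound

The randomised form of the exponential time hypothesis [18] excludes bounded-error algorithms that decide 3-SAT with $\nu$ variables in time $2^{o(\nu)}$. The reduction below works both for bit operations and for real-number operations. The hypothesis is to be read in the same model as the algorithm.

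We first encode a formula in the maximum of a kernel sum. We then turn this sum into a hard-margin solution, whose weights and threshold are dictated by the training set. Finally, (10) converts a small change in height into a large change in volume.

**Proposition 7.** *Given a 3-SAT formula with $\nu$ variables, put $s=\lfloor\frac1{16}\log_2\nu\rfloor$, $D=\lceil\nu/s\rceil$, and $\eta=2^{-D-1}$. In randomised time $2^{O(D)}$ one can construct points $\xi_1,\dots,\xi_n\in\mathbb R^D$ and a number $2^{-O(D)}\le\mu\le\eta^8$ with the following property. With probability $1-o(1)$ as $\nu\to\infty$, the maximum $\varphi_*$ of*

$$\varphi(y)=\frac\mu{10}\sum_ie^{-\|y-\xi_i\|^2/2}$$

*lies in $[1/3,2]$, is at least $1-\eta/2-o(\eta)$ if the formula is satisfiable, and is at most $1-\eta+o(\eta)$ otherwise.*

*Proof.* Index the variables by pairs $(i,j)$ with $1\le i\le D$ and $0\le j<s$. Represent the two literals of $(i,j)$ by the functions $\pm\cos(16^jy_i)$.

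For either sign, the set on which this function is at least $\cos(\pi/8)>0.9$ consists of intervals of length $\frac\pi4 16^{-j}$. This length equals two periods at level $j+1$. By choosing nested intervals and using periodicity, we find for every assignment a point $y\in[-\pi,\pi]^D$ at which all true literals exceed $0.9$. Define

$$R(y)=\sum_{\text{clauses}}\ \prod_{\text{literals }u\text{ of the clause}}(1-u(y))^\kappa\ \ge0 .$$

There are $O(\nu^3)$ distinct clauses. At the point representing a satisfying assignment, each contributes at most $0.4^\kappa$. For a suitable integer $\kappa=O(\ln\nu)$, we thus have $R\le1/2$ there. If the formula is unsatisfiable, then at every $y$ some clause has only nonpositive literals, so $R\ge1$ everywhere.

The trigonometric polynomial $R$ has $\nu^{O(1)}$ terms. Its coefficients have size $\nu^{O(1)}$ and its frequencies $\vartheta$ have norm at most $3\kappa\nu^{1/4}$. Multiply each coefficient by $e^{\|\vartheta\|^2/2}$ to obtain $\tilde R$. Then, for large $\nu$,

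$$\mathbb E\tilde R(y+g)=R(y),\qquad|\tilde R|\le e^{O(\sqrt\nu\ln^2\nu)}\le2^D .$$

Let $B$ be the ball of radius $10\sqrt D$ around the origin, and let $\beta=(2\pi)^{D/2}/(2\operatorname{vol}B)=2^{-\Theta(D)}$. Draw $n_0=2^{C_1D}$ uniform points $\xi$ from $B$, where $C_1$ is a large constant. Keep each with probability $(1-\eta\tilde R(\xi))/2\in[1/4,3/4]$, and put $\mu=10/(n_0\beta)$. Then

$$\mathbb E\varphi(y)=\mathbb E\big[\mathbf 1_B(y+g)\,(1-\eta\tilde R(y+g))\big].$$

This is at most $1-\eta R(y)$ everywhere. On $[-\pi,\pi]^D$ it equals $1-\eta R(y)-o(\eta)$, because $\Pr(\|g\|>6\sqrt D)\le2^{D/2}e^{-9D}$.

In the reproducing kernel Hilbert space of the Gaussian kernel, independence gives $\mathbb E\|\varphi-\mathbb E\varphi\|^2\le1/(n_0\beta^2)$. This norm dominates the supremum norm. For large $C_1$ we therefore have $\mu\le\eta^8$ and, with probability $1-o(1)$, $\sup|\varphi-\mathbb E\varphi|\le\eta^2$. Together with $0\le\eta R\le1/2$, this proves all claims. □

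**Theorem 3.** *Assume the randomised exponential time hypothesis and fix $0<\delta<1$. No randomised algorithm with running time $(nd)^{o(\ln\ln(nd))}$ approximates $V$ within a factor $\exp(d^{1-\delta})$ with probability at least $3/4$. This holds even if (1) is the hard-margin solution of the given training set and $\Delta\ge1$.*

*Proof.* Take the construction of Proposition 7. Let $d=n_0^{C_2}$, where $C_2\ge2$ is a large integer depending on $\delta$. Put $L=\sqrt{2\ln(1/\mu)}$ and use the training set

$$x_i=(\xi_i,\,Le_i)\in\mathbb R^D\times\mathbb R^{d-D},$$

where the $e_i$ are distinct coordinate vectors.

First, we identify its hard-margin solution. The off-diagonal entries of the kernel matrix are $\mu^2e^{-\|\xi_i-\xi_j\|^2/2}$. Their row sums are at most $10\mu\varphi_*\le20\mu$. Hence $u=K^{-1}\mathbf 1$ has entries $1+O(\mu)>0$. The vector $\alpha=u/\sum_iu_i$ satisfies $K\alpha=\tau\mathbf 1$ with $\tau=1/\sum_iu_i$, which is the optimality condition. Therefore

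$$\frac{f(y,z)}\tau=(1+O(\mu))\,\Psi(y,z),\qquad\Psi(y,z)=e^{-\|z\|^2/2}\sum_i\mu\,e^{Lz_i}e^{-\|y-\xi_i\|^2/2}.$$

We have $\Psi(y,0)=10\varphi(y)$. Next, we show that moving away from $z=0$ gains almost nothing. Put $z_0=\sqrt\mu\,e^{L}$. For $z_i>z_0$,

$$\mu e^{Lz_i}\le2\big(e^{z_i^2/2}-1\big).$$

Indeed, if $z_i\le2$, the left side is at most $z_0^2\le z_i^2$. If $z_i>2$, it is at most $e^{z_i^2/2}$, and $e^{z_i^2/2}>2$.

Split the sum according to whether $z_i>z_0$, and use $\sum_i(e^{z_i^2/2}-1)\le e^{\|z\|^2/2}-1$. Since $10\varphi_*>2$,

$$\Psi(y,z)\le e^{-\|z\|^2/2}\,10\varphi_*e^{Lz_0}+2\big(1-e^{-\|z\|^2/2}\big)\le10\varphi_*e^{Lz_0}.$$

As $Lz_0=O(\mu^{1/4})=o(\eta)$, we conclude that

$$\Delta=\ln(10\varphi_*)+o(\eta)\ge1 .$$

Carrying out the construction with polynomially many digits in $\nu$ changes only the $o(\eta)$ term and the $o(1)$ failure probability.

A satisfiable formula thus gives $\Delta\ge\Delta_1=\ln10-0.6\eta$. An unsatisfiable one gives $\Delta\le\Delta_0=\ln10-0.9\eta$. We have $k_*\le d$ and $\lambda\le\ln n$. By (10), the two cases imply

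$$V\ge\omega_d(2\Delta_1)^{d/2}\qquad\text{and}\qquad V\le3\sqrt d\,(8d)^{\ln n}\,\omega_d(2\Delta_0)^{d/2},$$

respectively. The ratio of these bounds is at least $\exp(d\eta/20-O(\ln^2d))$. For large $C_2$ it exceeds $\exp(2d^{1-\delta})$, so the assumed approximation decides satisfiability.

Finally, $nd=2^{O(\nu/\ln\nu)}$. The total running time would be $2^{o(\nu)}$, contrary to the hypothesis. □

On these instances $\theta=1$ is valid and $\tau\ge1/n$. For constant $\varepsilon$ we thus have $N=(nd)^{O(1)}$, and Theorem 2 applies. The upper and lower bounds match up to the constant in the exponent.

## 5 Conclusions

We have answered the question of Labusch, Timm, and Martinetz on measuring the volume accepted by a Gaussian one-class support vector classifier in high dimensions. For fixed margin, a short incremental procedure gives any relative accuracy in polynomial time. For arbitrary margin, the complexity is $N^{\Theta(\ln\ln N)}$, with the lower bound conditional on the randomised exponential time hypothesis. Hyperparameters can therefore be compared from target objects alone, using held-out data for the target error and the estimators above for the volume.

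These are worst-case results in real arithmetic. We have not run experiments, and the constants in Section 3.2 are large, so Algorithm 1 is the natural candidate for practical use. When both $d<\ln^3N$ and $\theta<1/\ln N$, we obtain only the quasi-polynomial bound of Theorem 1. This low-dimensional case and other kernels remain to be studied.

## References

1. Labusch, K., Timm, F., Martinetz, T.: Simple incremental one-class support vector classification. In: DAGM-Symposium (2008)
2. Schölkopf, B., Platt, J.C., Shawe-Taylor, J., Smola, A.J., Williamson, R.C.: Estimating the support of a high-dimensional distribution. Neural Computation **13**(7) (2001) 1443–1471
3. Tax, D.M.J., Duin, R.P.W.: Uniform object generation for optimizing one-class classifiers. Journal of Machine Learning Research **2** (2001) 155–173
4. Thomas, A., Feuillard, V., Gramfort, A.: Calibration of one-class SVM for MV set estimation. arXiv:1508.07535 (2015)
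5. Meeds, E.: Novelty detection model selection using volume estimation. Technical Report UTML TR 2005-004, University of Toronto (2005)
6. Dyer, M., Frieze, A., Kannan, R.: A random polynomial-time algorithm for approximating the volume of convex bodies. Journal of the ACM **38**(1) (1991) 1–17
7. Chandrasekaran, K., Dadush, D., Vempala, S.: Thin partitions: Isoperimetric inequalities and sampling algorithms for some nonconvex families. arXiv:0904.0583 (2009)
8. Bringmann, K., Friedrich, T.: Approximating the volume of unions and intersections of high-dimensional geometric objects. arXiv:0809.0835 (2008)
9. Vempala, S.S., Wibisono, A.: The geometry of efficient nonconvex sampling. arXiv:2603.25622 (2026)
10. Lee, J.C.H., Li, J., Musco, C., Phillips, J.M., Tai, W.M.: Finding an approximate mode of a kernel density estimate. In: ESA (2021)
11. Luo, X., Musco, C., Widdershoven, C.: Dimensionality reduction for general KDE mode finding. In: ICML (2023)
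12. Ihler, A.T., Sudderth, E.B., Freeman, W.T., Willsky, A.S.: Efficient multiscale sampling from products of Gaussian mixtures. In: NIPS (2003)
13. Kong, A., Liu, J.S., Wong, W.H.: Sequential imputations and Bayesian missing data problems. Journal of the American Statistical Association **89** (1994) 278–288
14. Koehler, F., Lee, H., Risteski, A.: Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907 (2022)
15. Lairez, P., Mezzarobba, M., Safey El Din, M.: Computing the volume of compact semi-algebraic sets. arXiv:1904.11705 (2019)
16. Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. In: SODA (2011)
17. Adamczak, R.: A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. Electronic Journal of Probability **13** (2008) 1000–1034
18. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences **62**(2) (2001) 367–375
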